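\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cI}{{\cal I}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cE}{{\cal E}}
\newcommand{\KL}{D_{KL}}

\begin{document}

\title{Information harvesting with feedback:\\ a square-root law for the disturbance of the sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memory that does not act back on a Markovian sensor must dissipate in order to hold information about the sensor's history. With feedback it need not dissipate, but the sensor is then perturbed. We ask how small this perturbation can be, for finite Markov devices in discrete time with memories of unrestricted size. We derive an integral fluctuation theorem for arbitrary feedback, whose only new term measures the tendency of the sensor to retrace its own path. At the steady state it bounds the harvested information in terms of the dissipation and of the disturbance $\varepsilon$, the Kullback-Leibler divergence per step between the histories of the coupled and the free sensor. The bound is asymptotically attained by sensors with many states. We then fix an irreducible, reversible sensor that can rest in each of its states. Over a window of any given length, the best equilibrium memory harvests of order $\sqrt\varepsilon$ nats per step, up to a power of $\log(1/\varepsilon)$ if the sensor has only two states. With the same proviso, of order $\sqrt n$ nats about $n$ steps can be held with no dissipation and with an arbitrarily small fixed total disturbance, and this order is optimal.
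\end{abstract}

\paragraph{Introduction.---}

A measurement can be paid for with free energy, or with a change in the system that is measured. Stochastic thermodynamics has made the first cost quantitative (see Ref.~\cite{parrondo} for a review) and has applied it to the networks by which cells read their receptors \cite{mehta,barato}.

Bo, Del Giudice and Celani \cite{bo} considered a memory attached to a sensory layer. They showed that the information which the present state of the memory adds about the past of the sensor is at most the entropy produced. In particular, it vanishes at equilibrium. Their proof requires that the memory exert no feedback on the sensor. They end by observing that feedback makes it possible to gather information without dissipation, at the price of perturbing the sensor. They do not estimate this price.

Many forms of the second law allow for feedback \cite{sagawa,itosagawa,horowitz,ito,crooks}. They account for it through mutual information, information flows or transfer entropies, which are properties of the joint dynamics. These quantities do not tell how much the feedback shows in the behavior of the sensor alone. On that question the closest result is a theorem of Burke and Rosenblatt \cite{burke} (see also \cite[Sec.~6.4]{kemeny}). In the present language it says that if the device is at equilibrium and the sensor is exactly Markovian, then there is no feedback.

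Here we give the quantitative relation between information, dissipation and disturbance, and we construct devices which show that it is sharp. The disturbance needed at equilibrium turns out to be quadratic in the information rate, up to logarithms for a two-state sensor. Square-root laws of this type are known in steganography \cite{filler}, covert communication \cite{bash,wang} and covert control \cite{mdp}, where they come from the limited set of actions allowed to the sender. In our problem the memory may act on the sensor in any way, and the law is imposed by detailed balance.

\paragraph{Formulation of the problem.---}

A device is a time-homogeneous Markov chain $z_t=(x_t,y_t)$ in discrete time on a finite set of pairs. Here $x$ is the memory and $y$ is the sensor, which has $k$ states. The external environment is held fixed. Every state has positive initial probability, and $p(z'|z)>0$ if and only if $p(z|z')>0$. As in Ref.~\cite{bo}, both variables may change in the same step. Unlike there, the transitions of $y$ may depend on $x$. The device is at equilibrium if it is stationary and obeys detailed balance.

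The harvested information and the entropy production are those of Ref.~\cite{bo},
\begin{equation}
\cI_n=\log\frac{p(x_n|y_0,\ldots,y_n)}{p(x_n|y_n)},\qquad
\cS_n=\log\frac{p_0(z_0)}{p_n(z_n)}+\sum_{t=0}^{n-1}\log\frac{p(z_{t+1}|z_t)}{p(z_t|z_{t+1})},
\end{equation}
where $p_t$ is the distribution at time $t$ and logarithms are natural.

Let $Q(y'|y)$ be the transition matrix of the \emph{free} sensor, with no memory attached. We measure the disturbance by
\begin{equation}
D_n=\av{\log\frac{p(y_1,\ldots,y_n|y_0)}{\prod_{t=0}^{n-1}Q(y_{t+1}|y_t)}}\ge0 .
\end{equation}
This is the mean evidence for the presence of the memory that is collected by watching the sensor for $n$ steps.

\paragraph{The echo of a history.---}

Given a history $\omega=(\omega_0,\ldots,\omega_n)$ of the sensor between times $0$ and $n$, let $R_\omega$ be the event that the sensor next runs through it backwards: $y_{n+t}=\omega_{n-t}$ for $t=0,\ldots,n$. We define
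\begin{equation}\label{eq:echo}
\cS^Y_n=\log\frac{p(\omega)}{p(R_\omega)},\qquad
\cE_n=\log\frac{p(R_\omega\,|\,\omega)}{p(R_\omega\,|\,y_n=\omega_n)} .
\end{equation}
The first quantity is the apparent entropy production of the sensor. We call the second the \emph{echo}. It tells how much more likely a path becomes when it has just been traveled in the opposite direction. Both depend only on the statistics of the sensor. If $y$ is by itself a time-homogeneous Markov chain, then $\cE_n=0$ and $\cS_n^Y$ is the entropy production of the sensory layer used in Ref.~\cite{bo}.

\paragraph{An information-dissipation identity with feedback.---}

The echo is the only correction that feedback requires.

\medskip\noindent\textbf{Result 1.} \emph{For every device and every $n\ge1$,}
\begin{equation}\label{eq:ift}
\av{e^{-\cS_n+\cS^Y_n+\cI_n-\cE_n}}=1,
\qquad\text{\emph{and hence}}\qquad
\av{\cI_n}\le\av{\cS_n-\cS_n^Y}+\av{\cE_n}.
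\end{equation}

The identity and the inequality of Ref.~\cite{bo} therefore hold whenever the sensor is Markovian on its own, even if there is feedback. This is a larger class of devices. For example, the time reversal of a stationary feedback-free device with $\av{\cI_1}>0$ has feedback and a Markovian sensor.

Probabilities of reversed records also enter the efficacy parameter of Sagawa and Ueda \cite{sagawa}, and the probability of undoing a single step is the quantity behind the theorem of Burke and Rosenblatt. All proofs are collected at the end of the paper.

\paragraph{Dissipation and disturbance rates.---}

From now on the device is at the steady state, and $\sigma=\av{\cS_1-\cS_1^Y}$. Let $p(a,b)$ be the probability that $y_0=a$ and $y_1=b$, and let $p(a|b)=p(b,a)/p(b)$ be the probability of a step from $b$ to $a$. Set
\begin{equation}
K=\sum_{a,b:\;p(a,b)>0}\frac{p(a,b)}{p(a|b)},\qquad \phi(r)=re^r-e^r+1 .
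\end{equation}
If the sensor carries no net currents, as at equilibrium, $K$ is the mean number of states that it can reach in one step, so $K\le k$. We write $\phi^{-1}$ for the inverse of $\phi$ on $[0,\infty)$.

\medskip\noindent\textbf{Result 2.} \emph{For every stationary device, every $Q$ and every $n\ge2$,}
\begin{equation}\label{eq:bound}
\frac{\av{\cI_n}}{n}\;\le\;\sigma+\phi^{-1}\!\left(\frac{KD_n}{n-1}\right)\;\le\;\sigma+\sqrt{\frac{2KD_n}{n-1}} .
\end{equation}

The size of the memory does not appear. Information that is not paid for by dissipation must show in the sensor, but the bound only requires it to show at second order. The next two results establish that memories can exploit this.

\paragraph{Sensors with many states attain the bound.---}

Consider the free sensor $Q(b|a)=1/k$, whose successive states are independent and uniform.

\medskip\noindent\textbf{Result 3.} \emph{Let $3\le\Delta\le k$ and $N\ge2$ be integers, and put $r=\log(k/\Delta)$ and $\sigma_\Delta=(1-2/\Delta)\log(\Delta-1)$. For each value $\sigma\in[0,\sigma_\Delta]$ there is a stationary device with this dissipation and with $K=k$ such that, for all $n\le N$,}
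\begin{equation}\label{eq:many}
\av{\cI_n}=n(\sigma+r)-D_n,\qquad
D_n\le(n-1)\left[\frac{\Delta-1}{\Delta-2}\,\frac{\phi(r)}{k}+\frac1{(\Delta-2)^2}\right].
\end{equation}
\emph{For $\sigma=0$ the device is at equilibrium.}
\medskip

Fix any $\sigma\ge0$ and $r_0>0$, and let $k\to\infty$ with $\Delta=\lfloor ke^{-r_0}\rfloor$. Both sides of the first inequality in (\ref{eq:bound}) then tend to $\sigma+r_0$, however long the window is. The function $\phi$ and the way in which it combines with $\sigma$ are thus optimal.

Another choice is $\sigma=0$ and $\Delta=\lceil\log^2k\rceil$. As $k\to\infty$, this equilibrium memory holds a fraction tending to one of the whole entropy $n\log k$ of the history, while $D_n/n\to0$.

\paragraph{Sensory devices at equilibrium obey a square-root law.---}

Our main result concerns a fixed sensor, which may be small. Let $I^*(n,\varepsilon)$ be the supremum of $\av{\cI_n}$ over all equilibrium devices with $D_n\le n\varepsilon$.

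\medskip\noindent\textbf{Result 4.} \emph{Let $Q$ be irreducible and reversible on $k\ge2$ states, with $Q(y|y)>0$ for all $y$. There is $c>0$, depending only on $Q$, such that for all $n\ge2$ and $0<\varepsilon\le1$}
\begin{align}
c\,n\sqrt\varepsilon\;&\le\; I^*(n,\varepsilon)\;\le\;2n\sqrt{k\varepsilon} &&\text{\emph{if} }k\ge3,\label{eq:three}\\
\frac{c\,n\sqrt\varepsilon}{\log^{17}(2/\varepsilon)}\;&\le\; I^*(n,\varepsilon)\;\le\;2n\sqrt{k\varepsilon} &&\text{\emph{if} }k=2.\label{eq:two}
\end{align}
\emph{The devices giving the lower bounds have $p(a,b)=q(a)Q(b|a)$, where $q$ is the stationary distribution of $Q$.}
\medskip

The hypotheses hold for any irreducible continuous-time sensor that obeys detailed balance and is observed at regular intervals. An example is the number of bound receptors in the model of Ref.~\cite{bo}.

It follows that no inequality of the form $\av{\cI_n}\le\av{\cS_n-\cS_n^Y}+C\,D_n$ can hold for such a sensor, whatever the constant $C$. More concretely, take $\varepsilon=\delta/n$ with $\delta$ small and fixed. By Pinsker's inequality, the two error probabilities of any test for the presence of the memory, based on the entire record $y_0,\ldots,y_n$, add up to at least $1-\sqrt{\delta/2}$. Nevertheless the memory holds of order $\sqrt{\delta n}$ nats about that record, up to logarithms if $k=2$, and it produces no entropy.

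The mechanism is as follows. The memory carries a map of weak random biases of size $\beta$, and the sensor moves it across this map. Each step correlates the map with the history by about $\beta^2$ nats. An observer who lacks the map can notice the biases only when the same place is visited again, and this yields evidence of order $\beta^4$. Detailed balance makes such returns unavoidable. For $k\ge3$, however, the map can be a branching tree, on which they are few.

\paragraph{A single receptor.---}

For a two-state sensor the same map is a line, and a reversible walk on a line keeps returning. The memory must then create branching by random moves of its own. Each such move blurs the relation between its present state and the past of the sensor.

We resolve this by letting the memory sleep most of the time. On waking it picks a map, almost always a new one unless it wakes onto the map it has just left. It uses this map long enough to repay the entropy of its random choices, but too briefly for an observer to learn any single bias. If it is awake for a fraction $\alpha$ of the time, the information is proportional to $\alpha$. The disturbance is proportional to $\alpha^2$, because the observer cannot locate the waking periods. Hiding the time of a transmission is a known device in covert communication \cite{timing}. Here it has to be achieved by a reversible chain with no clock.

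\paragraph{Conclusions and discussion.---}

We have extended the information-dissipation identity to arbitrary feedback and turned it into a bound that is optimal for sensors with many states. For the fixed sensors of Result~4, the information available at equilibrium scales as the square root of the disturbance, up to logarithms when $k=2$. The impossibility of harvesting at equilibrium is therefore stable under small disturbances, but the disturbance per harvested nat can be as small as one wishes.

Some limits should be noted. Our memories are very large, and their size grows with the window. They become correlated with the history by steering it, and we make no claim about their use for estimating an external concentration. We have not found the best constant for a fixed sensor, nor decided whether a logarithm is needed in (\ref{eq:two}). Finally, the constants depend on the time step, so Results~2--4 do not pass automatically to continuously observed histories.

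\section*{Proofs.}

We use standard facts from Ref.~\cite{cover}: the chain rule, the convexity of $\KL$, and
\[
\tfrac12\Big(\sum|P-P'|\Big)^2\le\KL(P\|P')\le\sum P'\,(P/P'-1)^2 .
\]

\paragraph{The fluctuation theorem.---}

Fix a history $\omega$ of positive probability. By the definition of $\cS_n$,
\[
p(z_0,\ldots,z_n)\,e^{-\cS_n}=p_n(z_n)\prod_{t=0}^{n-1}p(z_t|z_{t+1}).
\]
By our assumptions the right side vanishes on exactly the paths of probability zero. Its sum over $x_0,\ldots,x_{n-1}$ is $p_n(z_n)\,p(R_\omega|z_n)$. Multiply by $e^{\cI_n}=p(x_n|\omega)/p(x_n|y_n)$ and sum over $x_n$. The Markov property of $z$ gives
\[
p(\omega)\av{e^{-\cS_n+\cI_n}\,\big|\,\omega}
=p_n(y_n)\sum_{x_n}p(x_n|\omega)\,p(R_\omega|z_n)=p_n(y_n)\,p(R_\omega|\omega).
\]
By (\ref{eq:echo}) the last expression equals $p(\omega)e^{\cE_n-\cS_n^Y}$. The identity thus holds for each $\omega$ separately. Averaging over $\omega$ and using Jensen's inequality proves Result~1.

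\paragraph{From the echo to the disturbance.---}

At the steady state,
\begin{equation}\label{eq:chain}
\av{\cI_n}=\sum_{t=0}^{n-1}\big[H(y_t|y_{t+1},\ldots,y_n)-H(y_t|y_{t+1},\ldots,y_n,x_n)\big].
\end{equation}
The first entropy is at most $H(y_0|y_1)$. Conditioning also on $x_{t+1}$ shows that the second is at least $H(y_0|z_1)$. Together with (\ref{eq:ift}), this gives
\begin{equation}\label{eq:step}
\av{\cI_n}/n\le\av{\cI_1}\le\sigma+\av{\cE},\qquad \cE=\max(\cE_1,0).
\end{equation}
Next,
\begin{equation}\label{eq:Dchain}
D_n=\sum_{t=0}^{n-1}\av{\KL\big(p(y_{t+1}|y_0,\ldots,y_t)\,\|\,Q(\cdot|y_t)\big)}.
\end{equation}
Each term with $t\ge1$ is at least $I(y_{t+1}:y_0,\ldots,y_{t-1}|y_t)$, and hence at least $d=I(y_2:y_0|y_1)$. So $D_n\ge(n-1)d$.

Any divergence can be written as $\KL(P\|P')=\sum P'\phi(\log P/P')$, a sum of nonnegative terms. In $d$ we keep only the terms with $y_2=y_0$:
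\[
d\ge\sum_{a,b}p(a,b)\,p(a|b)\,\phi\big(\cE(a,b)\big).
\]
The Cauchy-Schwarz inequality then yields $\langle\sqrt{\phi(\cE)}\rangle^2\le Kd$.

Since $\phi(r)=\sum_{m\ge2}(m-1)r^m/m!$, the function $\sqrt\phi$ on $[0,\infty)$ is the Euclidean norm of a sequence of nonnegative convex functions. It is therefore convex, and
\[
\phi(\av\cE)\le Kd\le KD_n/(n-1).
\]
With (\ref{eq:step}) and $\phi(r)\ge r^2/2$ this proves Result~2. At equilibrium $\sigma=0$ and $K\le k$, so the upper bounds of Result~4 follow from $n/(n-1)\le2$.

\paragraph{Finite memories from infinite maps.---}

A \emph{map} is a random, locally finite graph with a root $v_0$. Each vertex carries a sensor state, called its label, and transition probabilities to its neighbors. A walker $v_0,v_1,\ldots$ moves with these probabilities, and $y_t$ is the label of $v_t$. We require two properties:
\begin{itemize}
\item[(i)] $(\text{map},v_0,v_1)$ and $(\text{map},v_1,v_0)$ have the same law, up to isomorphism;
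\item[(ii)] the ball of any given radius around $v_0$, with its labels and transition probabilities, has finitely many possible forms.
\end{itemize}
Property (i) says that the map seen from the walker is a stationary reversible process, a standard notion \cite{aldous}. Property (ii) will be evident in every case.

Fix $N$, and let $z_t$ be the isomorphism class of the ball of radius $N$ around $v_t$. The label of its center is the sensor and the rest is the memory. Our device is the stationary Markov chain with the same law of $(z_0,z_1)$. It is finite by (ii) and at equilibrium by (i).

A step of this chain moves the center with the walker's probabilities and then completes the ball at random. The ball of radius $N-1$ around the new center is left as it was. By induction, after $t\le N$ steps the ball of radius $N-t$ around the center is still part of the initial ball. Hence $(z_0,y_1,\ldots,y_N)$ has the same law for the device as for the walker.

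By reversibility $\av{\cI_n}=I(x_0:y_1,\ldots,y_n|y_0)$. Therefore, for $n\le N$,
\begin{equation}\label{eq:A}
\av{\cI_n}+D_n=\av{\log\frac{p(y_1,\ldots,y_n|\text{map},v_0)}{\prod_{t<n}Q(y_{t+1}|y_t)}} .
\end{equation}
Reversing time in each term of (\ref{eq:Dchain}) gives
\begin{equation}\label{eq:B}
D_n=\sum_{t=0}^{n-1}d_t,\qquad d_t=\av{\KL\big(p(y_{-1}|y_0,\ldots,y_t)\,\|\,Q(\cdot|y_0)\big)},
\end{equation}
where, given the map, $v_{-1}$ is an independent step from $v_0$.

We have not required devices to be irreducible. Those below become so if, with a small probability, a step is replaced by moving $y$ with $Q$ and redrawing $x$ from $p(x|y)$. This move is reversible. It preserves the steady state, does not increase $\sigma$ (by convexity), and changes $\av{\cI_n}$ and $D_n$ continuously.

\paragraph{Sensors with many states.---}

Take the simple random walk on the tree of degree $\Delta$. Call a labeling admissible if vertices at distance two have different labels. When a leaf is attached to a vertex that already has $j$ neighbors in a finite subtree, every admissible labeling of the subtree has $k-j$ admissible extensions. The uniform laws on admissible labelings of finite subtrees are therefore consistent. They define a random labeling that is invariant under all automorphisms of the tree. Thus (i) holds, $p(a,b)=1/k^2$ and $K=k$.

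\emph{Disturbance.} The term $t=0$ of (\ref{eq:Dchain}) vanishes. In the other terms we also reveal $v_0,\ldots,v_t$, which by convexity can only increase them. Suppose that $j$ neighbors of $v_t$ have been visited. Each of their labels comes next with probability $1/\Delta$, and the other $k-j$ labels are equally likely. The divergence from $Q$ is
\[
\frac jk\,\phi(r)+\Big(1-\frac jk\Big)\,\phi\Big(\log\frac{1-j/\Delta}{1-j/k}\Big)\le\frac jk\,\phi(r)+\frac{j^2}{\Delta^2},
\]
because $\phi(\log u)\le(1-u)^2$. (The second term is absent if $j=k$.) Reading the walk backwards, $j$ is at most the number of visits of a simple random walk to its starting point. That number is geometric, with return probability $1/(\Delta-1)$. Hence $\av j\le(\Delta-1)/(\Delta-2)$ and $\av{j^2}\le\Delta^2/(\Delta-2)^2$, which gives the bound on $D_n$ in (\ref{eq:many}).

\emph{Information at equilibrium.} Given the map, every possible history has probability $\Delta^{-n}$. So (\ref{eq:A}) gives $\av{\cI_n}=nr-D_n$.

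\emph{Adding dissipation.} Mark the edges with letters $1,\ldots,\Delta$ so that each vertex meets every letter once, and keep the marks in the balls. The ball is then uniform among the admissible labelings. A step draws a uniform letter $g$ and updates the ball by a matrix $U_g$. This matrix is symmetric, because a mark-preserving automorphism exchanges the two ends of the edge. The letter is determined by the old ball and the new sensor state.

Add to the memory a word $w=(w_1,\ldots,w_N)$ in which consecutive letters differ. If $g\ne w_1$, the word becomes $(g,w_1,\ldots,w_{N-1})$, which we call a push. If $g=w_1$, it becomes $(w_2,\ldots,w_N,g')$ with $g'\ne w_N$ uniform, which we call a pop. This is a truncated form of the action of the walk on the boundary of the tree, and $\sigma_\Delta$ is the classical entropy of that action \cite{kaimanovich}. The word has no influence on $y$, so $D_n$ is unchanged.

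Apart from the factor $U_g$, a push has probability $1/\Delta$ and the pop that reverses it has probability $1/(\Delta(\Delta-1))$. Every word is reached from $\Delta-1$ words by a push and from $\Delta-1$ words by a pop. The uniform distribution is therefore stationary. Pushes occur with frequency $1-1/\Delta$, and $\cS_1^Y=0$, so $\sigma=\sigma_\Delta$.

Given the present state, the last letter used is $w_1$ with probability $1-1/\Delta$, and each other letter has probability $1/(\Delta(\Delta-1))$. This distribution has entropy $\log\Delta-\sigma_\Delta$. Each step back in time reduces by at most one both the radius of the known part of the ball and the length of the known prefix of $w$. So for $0\le t<n\le N$, the state $z_n$ and the labels $y_{t+1},\ldots,y_n$ determine $w_1$ and the labels of the neighbors at time $t+1$. Each subtracted entropy in (\ref{eq:chain}) thus equals $\log\Delta-\sigma_\Delta$. By stationarity the other entropies add up to $n\log k-D_n$. Hence $\av{\cI_n}=n(\sigma_\Delta+r)-D_n$.

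For intermediate values of $\sigma$, add a frozen bit which selects the second device with probability $\sigma/\sigma_\Delta$ and the first otherwise. The law of $y$ is the same in both, so information and dissipation interpolate linearly. This proves Result~3.

\paragraph{Sensors with at least three states.---}

Consider the labeled tree in which a vertex with label $a$ has exactly one neighbor with label $b$ for each $b$ with $Q(b|a)>0$, including $b=a$. Seen from a vertex, this tree depends only on the label of that vertex. Put signs $\eta_e=\pm1$ on the edges. For $0<\beta\le1/2$, give an edge with labels $a,b$ the conductance $q(a)Q(b|a)(1+\beta\eta_e)$. The walker leaves a vertex $v$ along $e$ with probability
\begin{equation}\label{eq:P}
P_v(e)=Q_v(e)\,\frac{1+\beta\eta_e}{1+\beta\bar\eta_v},\qquad \bar\eta_v=\sum_{e\ni v}Q_v(e)\eta_e,
\end{equation}
where $Q_v(e)$ is the corresponding entry of $Q$. Note that
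\begin{equation}\label{eq:expand}
\Big|\frac{P_v(e)}{Q_v(e)}-1\Big|\le4\beta,\qquad
\Big|\frac{P_v(e)}{Q_v(e)}-1-\beta(\eta_e-\bar\eta_v)\Big|\le4\beta^2 .
\end{equation}

Draw the label of the root from $q$. Draw the signs with density $1+\beta\bar\eta_{v_0}$ with respect to independent fair signs. Then $(y_0,y_1)$ has law $q(a)Q(b|a)$, and given the first step $e$ the signs have density $1+\beta\eta_e$. This description is symmetric in $v_0$ and $v_1$, so (i) holds.

\emph{Information.} Let $Q_{\min}$ be the least positive entry of $Q$. Two given edges at the root have opposite signs with probability at least $1/4$. In that case $\sum_e|P_{v_0}(e)-Q_{v_0}(e)|\ge4\beta Q_{\min}/3$. Hence
\begin{equation}\label{eq:gain}
\av{\KL(P_{v_0}\|Q_{v_0})}\ge c_0\beta^2,\qquad c_0=\tfrac29Q_{\min}^2 .
\end{equation}
The labels determine the path of the walker, so (\ref{eq:A}) and stationarity give $\av{\cI_n}+D_n\ge nc_0\beta^2$.

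\emph{Transience.} Since $k\ge3$, some state $b$ is adjacent to two other states $a$ and $a'$. The paths with labels $(b,b)$, $(b,a,a,b)$ and $(b,a',a',b)$ form a tree of degree three whose edges are subdivided into at most three parts. The effective resistance from any vertex to infinity is therefore finite. By Rayleigh's monotonicity principle it is bounded uniformly in the vertex, the signs and $\beta\le1/2$. The expected number of visits to a vertex, from any starting point, is at most this resistance times the total conductance at the vertex \cite[Ch.~2]{lyons}. It is thus at most a constant $G\ge1$ that depends only on $Q$.

\emph{Disturbance.} For an edge $e$ at the root let $m_e=\av{\eta_e|y_0,\ldots,y_t}$. By (\ref{eq:B}) and (\ref{eq:expand}),
\[
d_t\le2\beta^2\Big\langle\sum_{e\ni v_0}Q_{v_0}(e)\,m_e^2\Big\rangle+32\beta^4 .
\]
Fix $y_0$ and $e$. Revealing all the other signs can only increase the mean of $m_e^2$. Given these signs, the prior mean of $\eta_e$ lies in $[0,\beta]$. By Pinsker's inequality, the variance of its posterior mean is at most twice the mutual information between $\eta_e$ and the path. This information is at most $\KL(\nu_+\|\nu_-)$, where $\nu_\pm$ is the law of the path when $\eta_e=\pm1$.

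The two walks have different transition probabilities only at the two ends of $e$, where their ratio is within $4\beta$ of one. By the chain rule, $\KL(\nu_+\|\nu_-)\le16\beta^2\cdot2G$. Thus $\av{m_e^2|y_0}\le65G\beta^2$, and
\[
D_n\le162\,G\beta^4n .
\]

Finally take $N=n$ and $\beta^4=\varepsilon/C$. If $C$ is large enough, depending only on $Q$, then for all $\varepsilon\le1$ we have $\beta\le1/2$, $D_n\le n\varepsilon$ and $\av{\cI_n}\ge nc_0\beta^2/2$. This proves (\ref{eq:three}).

\paragraph{Two states: one waking period.---}

Let $k=2$, and let $\ell$ be an integer, always assumed large enough in terms of $Q$. Put
\begin{equation}\label{eq:par}
T=\ell^{36},\qquad \beta^2=B\ell^2/T=B\ell^{-34},\qquad B=12/c_0 .
\end{equation}
The tree of the previous paragraph is now a line with labels $\ldots0,0,1,1,0,0,1,1\ldots$\,. Close it into a ring of $4T$ sites, with signs $\eta$ on the edges. The \emph{$\eta$-chain} has states $u=(s,i)$, where $s=\pm1$ is frozen and the site $i$ moves according to (\ref{eq:P}) with the signs $s\eta$. The label $y(u)$ is that of $i$. The chain is reversible with respect to
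\[
\pi_\eta(u)=q(y(u))\,\frac{1+\beta s\bar\eta_i}{4T}.
\]
Because of the sum over $s$, the label has law $q$ for every $\eta$.

For a history $\omega=(y_0,\ldots,y_j)$, let $P_\eta(\omega)$ be its probability under the stationary $\eta$-chain and $Q(\omega)$ its probability under the stationary free sensor. Let $\Lambda(\omega)=\av{P_\eta(\omega)}_\eta/Q(\omega)$, where the average is over independent fair signs. We claim that a waking period is almost never noticeable:
\begin{equation}\label{eq:invisible}
\sum_{\omega:\ \Lambda(\omega)>2}Q(\omega)\Lambda(\omega)\le e^{-\ell}\qquad\text{for each }j\le T .
\end{equation}

Given a starting site, $\omega$ determines a path with sites $i_t$ and edges $e_t$. It is too short to go around the ring, so we may place it on the line. By translation and reflection symmetry all starting sites contribute equally, and
\[
\Lambda=\av{F}_\eta,\qquad F=(1+\beta\bar\eta_{i_0})\prod_{t<j}\frac{1+\beta\eta_{e_t}}{1+\beta\bar\eta_{i_t}} .
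\]
Under $Q$, for fixed $\eta$, each factor of the product has conditional mean one. By (\ref{eq:expand}) its conditional variance is at most $16\beta^2$. Hence
\[
\av{\Lambda^2}_Q\le3(1+16\beta^2)^T\le3e^{16B\ell^2}.
\]
By the Cauchy-Schwarz inequality, (\ref{eq:invisible}) will follow once we show that $Q(\Lambda>2)\le e^{-c\ell^3}$ for some $c>0$ depending only on $Q$.

Let $N_i$ be the number of visits to $i$ before time $j$. Let $\gamma_i=Q(0|a)Q(1|a)$, where $a$ is the label of $i$, and let $\zeta_i$ be the product of the two signs next to $i$. Define
\[
X_e=\sum_{t<j}\big[\mathbf 1(e_t=e)-Q_{i_t}(e)\big],\qquad M=\sum_eX_e^2-2\sum_iN_i\gamma_i ,
\]
with $Q_i(e)=0$ if $i\notin e$. We have $1-\bar\eta_i^2=2\gamma_i(1-\zeta_i)$, so expanding the logarithms gives
\[
\log F=\beta\sum_eX_e\eta_e-\beta^2\sum_iN_i\gamma_i+\beta^2\sum_iN_i\gamma_i\zeta_i+O(\beta+\beta^3T).
\]
The error is $O(\ell^{-15})$, uniformly in $\eta$ and $\omega$. On a line, the $\zeta_i$ are themselves independent fair signs. We separate the two random sums by H\"older's inequality with exponents $1+\ell^{-3}$ and $1+\ell^3$, and use $\cosh x\le e^{x^2/2}$. Since $\sum_eX_e^2\le M+T$,
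\[
\log\Lambda\le\frac{\beta^2}2M+\frac{\beta^2}{2\ell^3}(M+T)+\ell^3\beta^4\,T\max_iN_i+O(\ell^{-15}).
\]
If $\max_iN_i\le\ell^{21}$ and $M\le\ell^{33}$, the right side is $O(1/\ell)$ by (\ref{eq:par}), and so $\Lambda\le2$. It remains to bound the probability under $Q$ that these conditions fail.

\begin{itemize}
\item[(a)] The position of the free walk, measured by the signed resistance from $i$, is a martingale. The size of its steps lies between two positive constants. By optional stopping, with probability at least $c/\sqrt T$ a walk started at $i$ reaches distance $C\sqrt T$ before returning. If $C$ is large, Kolmogorov's maximal inequality shows that it then avoids $i$ for $T$ steps with probability at least $1/2$. As $\sqrt T=\ell^{18}$, it follows that $Q(N_i>\ell^{21})\le e^{-c\ell^3/2}$.

\item[(b)] As a function of time, $X_e$ is a martingale. It changes by at most one, and only at visits to the ends of $e$. By the maximal Azuma-Hoeffding inequality, the probability that $|X_e|$ exceeds $\ell^{12}$ during the first $2\ell^{21}$ such visits is at most $2e^{-\ell^3/4}$.

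\item[(c)] A step from $i$ changes the two adjacent variables $X_e,X_{e'}$ by $\xi$ and $-\xi$. Here $|\xi|\le1$, and $\xi$ has conditional mean zero and variance $\gamma_i$. So $M$ is a martingale, with increments $2\xi(X_e-X_{e'})+2(\xi^2-\gamma_i)$. Stop it as soon as some $|X_e|$ exceeds $\ell^{12}$. Its increments are then at most $6\ell^{12}$ in size, and it ends above $\ell^{33}$ with probability at most $e^{-\ell^6/72}$.
\end{itemize}
A union bound over the $O(T)$ sites and edges within reach completes the proof of (\ref{eq:invisible}).

\paragraph{Two states: the sleeping memory.---}

Put
\[
\alpha=e^{-\ell},\qquad\kappa=\ell/T,\qquad\mu=\alpha\kappa,\qquad\Delta=\lceil e^\ell\rceil .
\]
Take a tree of degree $\Delta$, and attach to each edge $g$ a ring with its own independent fair signs $\eta^g$. The walker is either asleep, in a state $(o,y)$ with $o$ a vertex of the tree and label $y$, or awake, in a state $(g,u)$ with $u$ a state of the $\eta^g$-chain. It moves as follows.
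\begin{itemize}
\item From $(o,y)$ it draws $y'$ from $Q(\cdot|y)$. With probability $1-\mu$ it goes to $(o,y')$. Otherwise it wakes on a uniformly chosen edge $g$ at $o$, in a state $u$ with label $y'$ drawn with probability $\pi_{\eta^g}(u)/q(y')$.
\item From $(g,u)$ it makes a step of the $\eta^g$-chain with probability $1-\kappa$. Otherwise it falls asleep at a uniformly chosen end of $g$, with a label drawn from $Q(\cdot|y(u))$.
\end{itemize}
Start it awake, with $u$ drawn from $\pi_{\eta^g}$, with probability $\rho=\alpha/(1+\alpha)$. Otherwise start it asleep, with $y$ drawn from $q$. Waking and falling asleep then have the same frequency $f=\rho\kappa=(1-\rho)\mu$. Given the signs, a waking step and its reverse have the weights
\[
f\,q(y)Q(y'|y)\,\frac{\pi_{\eta^g}(u)}{q(y')}\qquad\text{and}\qquad f\,\pi_{\eta^g}(u)\,Q(y|y'),
\]
which are equal. The other two kinds of step are reversible as well, so (i) holds. For each kind of step the pair of labels has law $q(a)Q(b|a)$.

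\emph{Information.} In (\ref{eq:A}), the probability of the labels is at least that of the path actually taken by the walker. By stationarity, $(\av{\cI_n}+D_n)/n$ is thus at least the mean of $\log[P(v_0\to v_1)/Q(y_1|y_0)]$. We evaluate this mean over the four kinds of step. We use $(1-x)\log(1-x)\ge-x$, the bound $\pi_\eta(u)/q(y(u))\ge1/(8T)$, and (\ref{eq:gain}), whose proof applies to the ring. The result is
\[
\frac{\av{\cI_n}+D_n}{n}\ge\rho(1-\kappa)c_0\beta^2-f\Big[2+\log\frac{16\Delta T}{\mu\kappa}\Big].
\]
The bracket equals $2\ell+O(\log\ell)\le3\ell$. Also $c_0\beta^2=12\ell\kappa$, $\kappa\le1/2$ and $\rho\ge\alpha/2$. Therefore
\begin{equation}\label{eq:info2}
\av{\cI_n}+D_n\ge n\,c_0\alpha\beta^2/8 .
\end{equation}

\emph{Disturbance.} Fix $t$. Let $A$ be the event that the walker is awake at time $0$, and let $\tau\ge0$ be the first time at which it is asleep. The \emph{itinerary} $J$ lists the time intervals of all waking periods after $\tau$, and specifies which of them take place on the same edge. It does not include $\tau$. Let $\cal F$ denote the data $(y_0,\ldots,y_t,J)$.

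If the walker is asleep at time $0$, then $y_{-1}$ has law exactly $Q(\cdot|y_0)$. If it is awake, the ratio of the law of $y_{-1}$ to $Q(\cdot|y_0)$ is within $4\beta$ of one. By (\ref{eq:B}) and convexity,
\begin{equation}\label{eq:post}
d_t\le16\beta^2\av{p(A|{\cal F})^2}.
\end{equation}

On $A$, let $\omega^\tau$ be the history from time $0$ to time $\min(\tau-1,t)$. Split $A$ into $A_1$ and $A_2$, where $A_1$ requires that $\tau\le T$, that $\Lambda(\omega^\tau)\le2$, and that the initial edge is never used again.

We first bound the probability of $A_2$. The motion among vertices and edges of the tree is a Markov chain by itself, independent of the signs. Given $A$, we have $\tau>T$ with probability $(1-\kappa)^T\le\alpha$. Given $A$ and $\tau$, the history $\omega^\tau$ has law $Q\Lambda$. So by (\ref{eq:invisible}), the probability that $\tau\le T$ and $\Lambda(\omega^\tau)>2$ is at most $\alpha$. The successive sleeping places form a simple random walk that stays put with probability $1/2$. The expected number of wakings from the first sleeping place is then $2(\Delta-1)/(\Delta-2)\le4$. The first reuse of the initial edge must be one of these wakings, so it occurs with probability at most $4/\Delta\le4\alpha$. Altogether
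\begin{equation}\label{eq:A2}
p(A_2)\le6\alpha\rho\le6\alpha^2 .
\end{equation}

We next compare $A_1$ with the event $\tau=0$. Given the motion on the tree and the signs, the record has probability
\[
Q(y_0,\ldots,y_t)\prod\frac{P_{\eta^g}(\omega)}{Q(\omega)} .
\]
The product runs over the waking periods that meet $[0,t]$, with $g$ the edge used and $\omega$ the part of the record in that period. Now average over the signs. If the initial edge is not reused, the initial period contributes a separate factor $\Lambda(\omega^\tau)$. The rest depends only on $\cal F$, and is the same as when $\tau=0$.

Given the first waking time $\theta$ in $J$, the remainder of $J$ is independent of $\tau$. The pair $(\tau,\theta)$ has probability $(1-\rho)(1-\mu)^{\theta-1}\mu$ for $\tau=0$, and $\rho(1-\kappa)^{j-1}\kappa(1-\mu)^{\theta-1-j}\mu$ for $\tau=j$ with $1\le j<\theta$. By Bayes' formula,
\begin{equation}\label{eq:A1}
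p(A_1|{\cal F})\le\frac{p(A_1|{\cal F})}{p(\tau=0|{\cal F})}\le2\sum_{j\ge1}\frac{\mu(1-\kappa)^{j-1}}{(1-\mu)^j}=\frac{2\alpha}{1-\alpha}\le4\alpha .
\end{equation}
From (\ref{eq:A2}) and (\ref{eq:A1}), $\av{p(A|{\cal F})^2}\le2(4\alpha)^2+2p(A_2)\le44\alpha^2$. By (\ref{eq:post}),
\[
D_n\le n\varepsilon_\ell,\qquad\varepsilon_\ell=704\,\alpha^2\beta^2=704\,B\,e^{-2\ell}\ell^{-34}.
\]

Comparing with (\ref{eq:info2}), for all $\ell$ beyond some $\ell_0$ that depends only on $Q$ we obtain
\[
\av{\cI_n}\ge n\,c_0\alpha\beta^2/16\ge c\,n\sqrt{\varepsilon_\ell}\;\ell^{-17}.
\]
Given $n$ and $\varepsilon\le1$, take $N=n$ and the least $\ell\ge\ell_0$ with $\varepsilon_\ell\le\varepsilon$. The ratios $\varepsilon_{\ell+1}/\varepsilon_\ell$ are bounded below, so $\varepsilon_\ell\ge c\,\varepsilon$ and $\ell\le C\log(2/\varepsilon)$, with constants depending only on $Q$. This proves (\ref{eq:two}) and completes the proof of Result~4.

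\end{document}
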